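\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\ncA}{\nc_{A}}
\newcommand{\ncX}{\nc_{X}}
\newcommand{\ncAX}{\nc_{AX}}
\newcommand{\CC}{\mathbf{CC}}
\newcommand{\CCL}{\mathbf{CCL}}
\newcommand{\CCM}{\mathbf{CCM}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Defeasible Reasoning on Concepts\\ by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Defeasible Reasoning on Concepts by Orthogonal Projection}
\institute{}
\maketitle

\begin{abstract}
We interpret concepts as closed subspaces of a Hilbert space, and take the typical object and the typical feature of a concept to be those nearest to a fixed vector. For the lattice language and finitely many defeasible premises, we give a sound and complete calculus for typical objects, typical features and their interaction. Entailment from finite knowledge bases is decidable in polynomial time when the dimension is unrestricted. In finite dimensions, the same calculus is complete relative to the valid strict inclusions. We also characterize the Born probabilities on finite lattices, and answer a question of Lehmann from 2002: Inclusion and Loop characterize quantum consequence operations on finite languages, but not on countably infinite ones.
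\keywords{Non-monotonic reasoning \and Formal concept analysis \and Typical features \and Quantum logic \and Completeness}
\end{abstract}

\section{Introduction}

In Formal Concept Analysis (FCA) \cite{GW}, a concept has two sides: the objects that fall under it and the features that describe it. Lattice-based propositional logic \cite{Conradie} treats the two alike. The strict sequent $\phi\vdash\psi$ says that all objects of $\phi$ belong to $\psi$, and it says equally that all features of $\psi$ describe $\phi$.

Once exceptions are allowed, these readings come apart. One may assert that the typical objects of $\phi$ belong to $\psi$ (written $\phi\ncA\psi$), that the typical features of $\psi$ describe $\phi$ (written $\phi\ncX\psi$), or only that the typical objects of $\phi$ have the typical features of $\psi$ (written $\phi\ncAX\psi$). Ding, Manoorkar, Switrayni and Wang \cite{DMSW} adapted the framework of Kraus, Lehmann and Magidor (KLM) \cite{KLM} to $\ncA$. They obtained a cumulative system $\CC$ and its extension $\CCL$ by the rule (Loop), and left typical features and their interaction with typical objects for later study. Liang et al.\ \cite{LMPT} also develop KLM-style reasoning on concepts, and we take the three readings from this line of work. Carr et al.\ \cite{CLMR,CLMO} study preference orders on the objects of a context.

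The laws of interaction depend on how the two kinds of typicality are related. We study the case in which both are measured by distance from one point, in the spirit of conceptual spaces \cite{Gardenfors}. Objects and features are vectors, and an object has a feature when the two are orthogonal. The concepts are then the closed subspaces. Each concept splits a fixed vector $h$ into two orthogonal parts, which are its object and its feature nearest to $h$.

For objects, this is the quantum consequence relation of Engesser and Gabbay \cite{EG}. Lehmann \cite{Lehmann} proved that it satisfies (Loop), and asked whether it has any further properties, already in a language without connectives. We answer his question, and determine the logic for the whole lattice language and all three relations. The calculus, called $\CCM$, has one characteristic rule, (Mixed Loop): the concepts on any cycle of $\ncAX$ share their typical objects and their typical features. Our results are as follows.

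\begin{enumerate}
\item $\CCM$ is sound and complete for arbitrary strict premises and finitely many defeasible ones. For finite premise sets, entailment is in polynomial time (Theorem~\ref{thm:main}). These statements allow infinite-dimensional models.
\item For finitely many defeasible premises, $\CCM$ is also complete for finite-dimensional models, once their strict consequences are added (Theorem~\ref{thm:relative}). The reason is that prototypes can be placed at will by taking copies of a model and changing its inner product (Theorem~\ref{thm:realization}).
\item The $\ncA$-fragment of $\CCM$ is $\CCL$ with one new rule, a cautious form of (Or). The system $\CCL$ itself is complete, again for finitely many defeasible premises, when distance is replaced by a strongly convex cost (Theorems~\ref{thm:objects} and~\ref{thm:convex}).
\item On a finite lattice, the Born probabilities are exactly the normalized monotone functions that satisfy one condition on ties (Theorem~\ref{thm:born}).
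\item Lehmann's axioms are complete on finite languages and incomplete on countably infinite ones (Theorem~\ref{thm:lehmann}). The counterexample shows that no finitary calculus can remove the finiteness assumption in item~1.
\end{enumerate}

The polynomial bound contrasts with two undecidability results for complex spaces. Strict entailment alone is undecidable if only finite-dimensional spaces are admitted \cite{Lipshitz}, and also if orthogonality is added to the language \cite{Fritz}. The closest predecessor of item~4 is due to Pitowsky \cite{Pitowsky}. For events and their pairwise conjunctions, he showed that the quantum probabilities fill the interior of the polytope given by monotonicity. Our result covers arbitrary meets and joins, and it includes the boundary.

\smallskip\noindent\textit{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} introduces the calculus and its models, and proves the results above. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} lists open problems.

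\section{Preliminaries}\label{sec:prelim}

This section recalls the strict logic of concepts, the systems of \cite{DMSW}, and the facts about Hilbert spaces that we use.

\subsection{Formal Concepts and Lattice-based Logic}\label{ssec:lattice}

A \emph{formal context} $(A,X,I)$ consists of a set $A$ of objects, a set $X$ of features and a relation $I\subseteq A\times X$. A \emph{concept} is a pair $(B,Y)$ in which $Y$ is the set of features common to all objects of $B$, and $B$ is the set of objects having all features of $Y$. Ordered by inclusion of their sets of objects, the concepts form a lattice.

Formulas are built from countably many variables with $\bot,\top,\wedge,\vee$. A \emph{strict sequent} is an expression $\phi\vdash\psi$. Given a set $\Sigma$ of strict sequents, we write $\phi\le_\Sigma\psi$ if $\phi\vdash\psi$ can be derived from $\Sigma$ and the axiom schemes
\[
\phi\vdash\phi,\qquad \bot\vdash\phi,\qquad \phi\vdash\top,\qquad
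\phi_1\wedge\phi_2\vdash\phi_i,\qquad \phi_i\vdash\phi_1\vee\phi_2
\]
by the rules
\[
\frac{\phi\vdash\chi\quad\chi\vdash\psi}{\phi\vdash\psi}\qquad
\frac{\chi\vdash\phi\quad\chi\vdash\psi}{\chi\vdash\phi\wedge\psi}\qquad
\frac{\phi\vdash\chi\quad\psi\vdash\chi}{\phi\vee\psi\vdash\chi}.
\]
Identifying formulas that are $\le_\Sigma$ each other gives a countable bounded lattice $L_\Sigma$.

The uniform word problem for lattices is solvable in polynomial time \cite{Cosmadakis}. Hence $\phi\le_\Sigma\psi$ can be decided in polynomial time from $\phi$, $\psi$ and a finite $\Sigma$. To accommodate the bounds, treat $\bot$ and $\top$ as generators lying below and above all generators.

\subsection{Cumulative Reasoning on Concepts}

The system $\CC$ \cite{DMSW} adds to the strict logic the axiom $\phi\nc\phi$ (Reflexivity) and the rules
\begin{gather*}
\frac{\phi\vdash\psi\quad\psi\vdash\phi\quad\phi\nc\chi}{\psi\nc\chi}\ \text{(LLE)}\qquad
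\frac{\phi\vdash\psi\quad\chi\nc\phi}{\chi\nc\psi}\ \text{(RW)}\\
\frac{\phi\nc\psi\quad\phi\nc\chi}{\phi\wedge\psi\nc\chi}\ \text{(CM)}\qquad
\frac{\phi\wedge\psi\nc\chi\quad\phi\nc\psi}{\phi\nc\chi}\ \text{(Cut)}.
\end{gather*}
The system $\CCL$ has in addition
\[
\frac{\phi_0\nc\phi_1\quad\cdots\quad\phi_{n-1}\nc\phi_n\quad\phi_n\nc\phi_0}{\phi_0\nc\phi_n}\ \text{(Loop)}.
\]
As in \cite{KLM}, two further rules are derivable in $\CC$:
\[
\frac{\phi\nc\psi\quad\phi\nc\chi}{\phi\nc\psi\wedge\chi}\ \text{(And)}\qquad
\frac{\phi\nc\psi\quad\psi\nc\phi\quad\phi\nc\chi}{\psi\nc\chi}\ \text{(Equivalence)}.
\]
Both derivations begin with $\phi\wedge\psi\nc\chi$, given by (CM). For the first, apply (Cut) twice to $(\phi\wedge\psi)\wedge\chi\nc\psi\wedge\chi$. For the second, apply (LLE) and (Cut).

\subsection{Hilbert Spaces as Formal Contexts}

The scalar field is fixed, and may be $\mathbb R$ or $\mathbb C$. Inner products are linear in the first argument. For a Hilbert space $H$, the concepts of the context $(H,H,\perp)$ are the pairs $(W,W^\perp)$ with $W$ a closed subspace. We identify them with the elements of the lattice $\Sub(H)$ of closed subspaces, in which meet is intersection and join is closed linear span.

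Two inner products are \emph{equivalent} if their norms are equivalent. In that case they give the same lattice $\Sub(H)$. For direct sums of subspaces, meets, joins and projections are computed coordinatewise.

The projection $P_Wh$ is the unique $x\in W$ with $h-x\perp W$. It is also the unique point of $W$ nearest to $h$, and $h-P_Wh=P_{W^\perp}h$.

\begin{lemma}\label{lem:pyth}
Let $x=P_Uh$ and $y=P_Wh$. If $x\perp h-y$, and in particular if $x\in W$, then $\|y-x\|^2=\|y\|^2-\|x\|^2$.
\end{lemma}
\begin{proof}
Expand the left side and use $\langle x,y\rangle=\langle x,h\rangle=\|x\|^2$. \qed
\end{proof}

\section{Reasoning on Typical Objects and Typical Features}\label{sec:main}

A \emph{defeasible sequent} has one of the forms $\phi\ncA\psi$, $\phi\ncX\psi$ and $\phi\ncAX\psi$. The \emph{dual} of a sequent is obtained by exchanging its two sides, $\wedge$ with $\vee$, $\bot$ with $\top$, and $\ncA$ with $\ncX$.

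\begin{definition}
The system $\CCM$ (conceptual cumulative reasoning with mixed loop) consists of the strict logic, the axiom and rules of $\CC$ for $\ncA$, their duals for $\ncX$, and the following rules, where $0\le i,j\le n$:
\begin{gather*}
\frac{\phi\ncA\chi\quad\chi\ncX\psi}{\phi\ncAX\psi}\ \textup{(Comp)}\\
\frac{\phi\ncA\psi\quad\psi\ncA\phi\quad\phi\ncAX\chi}{\psi\ncAX\chi}\ (\mathrm{Eq}_A)\\
\frac{\phi\ncX\psi\quad\psi\ncX\phi\quad\chi\ncAX\phi}{\chi\ncAX\psi}\ (\mathrm{Eq}_X)\\
\frac{\phi_0\ncAX\phi_1\quad\cdots\quad\phi_{n-1}\ncAX\phi_n\quad\phi_n\ncAX\phi_0}
{\phi_i\ncA\phi_j\quad\textup{and}\quad\phi_i\ncX\phi_j}\ \textup{(Mixed Loop)}.
\end{gather*}
\end{definition}

The system is self-dual, and defeasible premises never yield strict conclusions. Derivability refers to $\CCM$ unless another system is named.

\begin{lemma}\label{lem:reduction}
Each of $\phi\vdash\psi$, $\phi\ncA\psi$ and $\phi\ncX\psi$ yields $\phi\ncAX\psi$. Moreover, $\phi\ncA\psi$ is interderivable with $\phi\ncAX\phi\wedge\psi$, and $\phi\ncX\psi$ is interderivable with $\phi\vee\psi\ncAX\psi$.
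\end{lemma}
\begin{proof}
The first claim follows from Reflexivity, (RW) and (Comp). From $\phi\ncA\psi$, (And) gives $\phi\ncA\phi\wedge\psi$, and hence $\phi\ncAX\phi\wedge\psi$. Conversely, the latter sequent forms a cycle with $\phi\wedge\psi\ncAX\phi$. So (Mixed Loop) gives $\phi\ncA\phi\wedge\psi$, and (RW) gives $\phi\ncA\psi$. The last claim is dual. \qed
\end{proof}

\subsection{Conceptual Hilbert Models}

\begin{definition}
A \emph{subspace valuation} is a pair $(H,V)$, where $H$ is a Hilbert space and $V$ maps formulas to $\Sub(H)$, preserving $\bot,\top,\wedge,\vee$. It satisfies $\phi\vdash\psi$ if $V(\phi)\subseteq V(\psi)$. A \emph{conceptual Hilbert model}, or just a \emph{Hilbert model}, is a triple $(H,V,h)$, where $(H,V)$ is a subspace valuation and $h\in H$. The \emph{typical object} and the \emph{typical feature} of $\phi$ are
\[
h_\phi=P_{V(\phi)}h\qquad\text{and}\qquad h^\phi=h-h_\phi .
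\]
The model satisfies $\phi\ncA\psi$ if $h_\phi\in V(\psi)$. It satisfies $\phi\ncX\psi$ if $h^\psi\in V(\phi)^\perp$, and $\phi\ncAX\psi$ if $h_\phi\perp h^\psi$.
\end{definition}

We allow $h=0$, in which case all defeasible sequents hold. If the vectors are taken as states and ordered by their distance from $h$, a Hilbert model becomes a conceptual preferential ordered model in the sense of \cite{DMSW}. The same order now ranks the features as well.

\begin{theorem}[Soundness]\label{thm:sound}
The sequents satisfied by a Hilbert model are closed under the axioms and rules of $\CCM$.
\end{theorem}
\begin{proof}
The strict logic, Reflexivity, (LLE) and (RW) are clear. If $h_\phi\in V(\psi)$, then $h_{\phi\wedge\psi}=h_\phi$, which gives (CM) and (Cut). The dual rules follow by applying these arguments to orthogonal complements. The premises of (Comp) say that $h_\phi\in V(\chi)$ and $h^\psi\in V(\chi)^\perp$, so $h_\phi\perp h^\psi$.

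For (Mixed Loop) we adapt the distance argument of \cite{Lehmann}. Lemma~\ref{lem:pyth} gives
\[
\|h_{\phi_{i+1}}-h_{\phi_i}\|^2=\|h_{\phi_{i+1}}\|^2-\|h_{\phi_i}\|^2,
\]
with indices modulo $n+1$. The right sides sum to zero. Hence all $h_{\phi_i}$ coincide, and so do all $h^{\phi_i}$, which gives both conclusions. Finally, the first two premises of $(\mathrm{Eq}_A)$ or of $(\mathrm{Eq}_X)$ give an $\ncAX$-cycle through $\phi$ and $\psi$. Thus $h_\phi=h_\psi$, and both rules are sound. \qed
\end{proof}

\begin{remark}
Suppose that features were ranked by their distance from a second vector $h'$. All rules except (Mixed Loop) would remain sound. That rule would fail for $h=0\ne h'$, since every $\ncAX$-sequent would hold while $\top\ncX\bot$ would not. So (Mixed Loop) is the one rule that depends on a common standard of typicality.
\end{remark}

\subsection{Realization of Prescribed Prototypes}

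We now show that any finite acyclic pattern of typical objects and features can be realized. The first step finds vectors with the right inner products.

\begin{lemma}\label{lem:gram}
Let $m\ge1$, and let $\to$ be a reflexive relation on $\{0,\dots,m\}$ with $0\to i\to m$ for all $i$. Let $p_0,\dots,p_m$ be reals such that $p_0=0$, $p_m=1$, and $p_i<p_j$ whenever $i\to j$ and $i\ne j$. Then some inner product space has a basis $g_1,\dots,g_m$ such that, with $g_0=0$, for all $0\le i,j\le m$,
\[
\|g_i\|^2=p_i,\qquad\text{and}\qquad \langle g_i,g_m-g_j\rangle=0\ \text{ iff }\ i\to j .
\]
\end{lemma}
\begin{proof}
Note that $p_i>0$ for $i\ge1$. Choose $\delta>0$ such that $2m\delta$ is smaller than every nonzero $|p_i-p_j|$, and put $q_i^\pm=p_i\pm i\delta$ for $1\le i\le m$. For either sign, these $m$ numbers are positive and distinct, and $p_i<p_j$ implies $q_i^\pm<q_j^\pm$. The matrix $(\min(q_i^\pm,q_j^\pm))_{i,j}$ is the Gram matrix of the indicator functions of the intervals $[0,q_i^\pm]$ in $L^2(\mathbb R)$. These functions are linearly independent, so the matrix with entries
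\[
G_{ij}=\tfrac12\min(q_i^+,q_j^+)+\tfrac12\min(q_i^-,q_j^-)\qquad(1\le i,j\le m)
\]
is positive definite. We have $G_{ij}\le\min(p_i,p_j)$ always, and $G_{ij}=p_i$ if $i\to j$.

Subtract $\eta>0$ from every $G_{ij}$ for which neither $i\to j$ nor $j\to i$. For small $\eta$ the matrix remains positive definite. Take it as the Gram matrix of $g_1,\dots,g_m$.

Since $i\to i$ and $i\to m$, we get $\|g_i\|^2=\langle g_i,g_m\rangle=p_i$. For $i,j\ge1$, the number $\langle g_i,g_m-g_j\rangle$ is therefore $0$ if $i\to j$. It is $p_i-p_j>0$ if $j\to i$ and $j\neq i$, and it is at least $\eta$ in the remaining case. For $i=0$ it is $0$, and $0\to j$ holds. For $i\ge1$ and $j=0$ it is $p_i>0$, and $i\to0$ fails. \qed
\end{proof}

The second step inserts these vectors into a given family of subspaces. Only the inner product is altered, so all meets and joins are preserved. We write $W^m$ for the direct sum of $m$ copies of $W$.

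\begin{theorem}[Realization]\label{thm:realization}
Let $\to$ and $p_0,\dots,p_m$ be as in Lemma~\ref{lem:gram}. Let $D_i\subseteq U_i$, for $0\le i\le m$, be closed subspaces of $H$ such that $D_i\subseteq U_j$ implies $i\to j$. Then there are an equivalent inner product on $H^m$ and vectors $\xi_0,\dots,\xi_m\in H^m$ such that, for this inner product and $h=\xi_m$:
\begin{enumerate}
\item[(a)] $P_{W^m}h=\xi_i$ for every closed subspace $W$ with $D_i\subseteq W\subseteq U_i$;
\item[(b)] $\|\xi_i\|^2=p_i$;
\item[(c)] $\xi_i\perp h-\xi_j$ iff $i\to j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the $g_i$ from Lemma~\ref{lem:gram}, and put $M_{ij}=\langle g_i,g_m-g_j\rangle$.

Let $1\le i\le m$. If $i\not\to j$, then $D_i\cap U_j$ is a proper subspace of $D_i$. A real or complex vector space is not a finite union of proper subspaces. So we can choose $x_i\in D_i$ outside every $U_j$ with $i\not\to j$. Since $i\not\to0$, we have $x_i\ne0$. For $0\le j\le m$, choose a bounded linear functional $f_{ij}$ on $H$ that vanishes on $U_j$ and has $f_{ij}(x_i)=M_{ij}$. If $i\to j$, take $f_{ij}=0$. Otherwise $f_{ij}$ exists because $x_i$ lies outside the closed subspace $U_j$.

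Let $\xi_0=0$. For $i\geq 1$, let $\xi_i\in H^m$ have $x_i$ in coordinate $i$ and $0$ elsewhere. Put $h=\xi_m$ and $f_j(v_1,\dots,v_m)=\sum_if_{ij}(v_i)$. Then $f_m=0$, and for $0\le i,j\le m$,
\[
\xi_i\in D_i^m,\qquad f_j(U_j^m)=\{0\},\qquad f_j(\xi_i)=M_{ij}.
\]

The vectors $\xi_1,\dots,\xi_m$ are linearly independent. On their span $E$, define an inner product by $[\xi_i,\xi_j]=\langle g_i,g_j\rangle$. Comparing values on the $\xi_i$, we see that
\begin{equation}\label{eq:functional}
f_j(v)=[v,h-\xi_j]\qquad(0\le j\le m)
\end{equation}
for all $v\in E$. The vectors $h-\xi_0,\dots,h-\xi_{m-1}$ form a basis of $E$, so $f_0,\dots,f_{m-1}$ restrict to a basis of the dual of $E$. Hence $H^m$ is the algebraic direct sum of $E$ and the closed subspace $N=\bigcap_j\ker f_j$. The $E$-component of a vector $v$ depends linearly on $f_0(v),\dots,f_{m-1}(v)$, and so it is a bounded function of $v$. It follows that
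\[
[e+n,e'+n']=[e,e']+\langle n,n'\rangle\qquad(e,e'\in E,\ n,n'\in N)
\]
is an equivalent inner product on $H^m$.

Both sides of \eqref{eq:functional} vanish on $N$, so \eqref{eq:functional} now holds for all $v\in H^m$. Thus $h-\xi_i$ is orthogonal to $U_i^m$ in the new inner product. Together with $\xi_i\in D_i^m$, this proves (a). Items (b) and (c) follow from the choice of the $g_i$. \qed
\end{proof}

\subsection{Characterization of Hilbert Consequence Relations}

Let $\Sigma$ be a set of strict sequents and $K$ a finite set of $\ncAX$-sequents. Let $\Phi$ be a finite set of formulas containing $\bot$, $\top$ and both sides of each sequent in $K$. For blocks $B,C$ of a partition of $\Phi$, write $B\to C$ if
\begin{enumerate}
\item[(i)] $\bigwedge B\le_\Sigma\bigvee C$, or
\item[(ii)] $K$ contains a sequent $\phi\ncAX\psi$ with $\phi\in B$ and $\psi\in C$.
\end{enumerate}
This relation plays the role of the canonical order on equivalence classes in \cite{KLM,DMSW}.

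The \emph{block procedure} starts with the partition into singletons. While there is a $\to$-cycle through two or more distinct blocks, it merges the blocks of one such cycle and recomputes $\to$. It stops after fewer than $|\Phi|$ merges. We write $[\phi]$ for the final block of $\phi$.

\begin{lemma}\label{lem:blocks}
If $[\phi]\to[\psi]$, then $\phi\ncAX\psi$ is derivable from $\Sigma\cup K$.
\end{lemma}
\begin{proof}
Call a partition \emph{justified} if $\phi\ncA\psi$ and $\phi\ncX\psi$ are derivable whenever $\phi$ and $\psi$ share a block. In a justified partition, let $B\to C$, $\phi\in B$ and $\psi\in C$. We claim that $\phi\ncAX\psi$ is derivable. In case (i), (And) and (RW) give $\phi\ncA\bigvee C$, the dual of (And) gives $\bigvee C\ncX\psi$, and (Comp) applies. In case (ii), apply $(\mathrm{Eq}_A)$ and $(\mathrm{Eq}_X)$ to the sequent from $K$.

The initial partition is justified. By the claim, any choice of representatives along a cycle of blocks provides the premises of (Mixed Loop). So each merge produces a justified partition, and the claim applies to the final one. \qed
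\end{proof}

Call a subspace valuation $(H,V)$ \emph{faithful on $\Phi$} if it satisfies $\Sigma$ and, for all nonempty $B,C\subseteq\Phi$, it satisfies $\bigwedge B\vdash\bigvee C$ only when $\bigwedge B\le_\Sigma\bigvee C$. We write $V^m$ for the valuation $\phi\mapsto V(\phi)^m$.

\begin{proposition}\label{prop:model}
Let $(H,V)$ be faithful on $\Phi$. For some $m$ with $1\le m<|\Phi|$, there are an equivalent inner product on $H^m$ and a vector $h$ such that $(H^m,V^m,h)$ satisfies $\Sigma\cup K$, and the following are equivalent for $\phi,\psi\in\Phi$:
\begin{enumerate}
\item the model satisfies $\phi\ncAX\psi$;
\item $[\phi]\to[\psi]$;
\item $\phi\ncAX\psi$ is derivable from $\Sigma\cup K$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first arrange that 1 and 2 are equivalent. If there is only one final block, take $m=1$ and $h=0$. Otherwise, since no cycles remain, we can list the blocks as $B_0,\dots,B_m$ so that $B_i\to B_j$ implies $i\le j$. By (i), the relation $\to$ is reflexive, and $[\bot]\to B\to[\top]$ for every block $B$. Hence $B_0=[\bot]$ and $B_m=[\top]$. Put
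\[
p_i=i/m,\qquad D_i=V\Bigl(\bigwedge B_i\Bigr),\qquad U_i=V\Bigl(\bigvee B_i\Bigr).
\]
By faithfulness, $D_i\subseteq U_j$ implies $B_i\to B_j$, so Theorem~\ref{thm:realization} applies. By (a), $h_\phi=\xi_i$ for all $\phi\in B_i$. By (c), 1 and 2 are equivalent.

In either case the model satisfies $\Sigma$, because $V$ does, and it satisfies $K$ by (ii). So 3 implies 1 by Theorem~\ref{thm:sound}. Finally, 2 implies 3 by Lemma~\ref{lem:blocks}. \qed
\end{proof}

\begin{theorem}[Relative completeness]\label{thm:relative}
Let $\mathcal C$ be a nonempty class of subspace valuations, closed under binary direct sums and under passing to an equivalent inner product. Let $\Sigma_{\mathcal C}$ be the set of strict sequents satisfied throughout $\mathcal C$, and let $K$ be a finite set of defeasible sequents. A sequent $\sigma$ is derivable from $\Sigma_{\mathcal C}\cup K$ iff it holds in every model $(H,V,h)$ of $K$ with $(H,V)\in\mathcal C$.
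\end{theorem}
\begin{proof}
One direction is soundness. Suppose that $\sigma$ is not derivable. If $\sigma$ is strict, take a member of $\mathcal C$ that refutes it, and let $h=0$.

Otherwise, by Lemma~\ref{lem:reduction} and soundness, we may assume that $\sigma$ and the members of $K$ are $\ncAX$-sequents. Let $\Phi$ consist of their sides together with $\bot$ and $\top$. For each pair of nonempty $B,C\subseteq\Phi$ such that $\bigwedge B\vdash\bigvee C$ is not in $\Sigma_{\mathcal C}$, choose a member of $\mathcal C$ that refutes this sequent. The direct sum of these finitely many members and one arbitrary member lies in $\mathcal C$, and it is faithful on $\Phi$ for $\Sigma=\Sigma_{\mathcal C}$. Proposition~\ref{prop:model} gives a model of $K$ that refutes $\sigma$, and its valuation again lies in $\mathcal C$. \qed
\end{proof}

The theorem applies, in particular, to the finite-dimensional valuations that satisfy a given $\Sigma$. There $\Sigma_{\mathcal C}$ can be larger than $\le_\Sigma$, since it contains the modular law. In infinite dimensions no extra strict laws arise. This fact is only a tool here and we claim no priority for it, but we include a proof.

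\begin{lemma}\label{lem:strict}
For every set $\Sigma$ of strict sequents there is a subspace valuation on a separable space that satisfies $\phi\vdash\psi$ iff $\phi\le_\Sigma\psi$.
\end{lemma}
\begin{proof}
If $L=L_\Sigma$ has one element, take the zero space. Otherwise let $H=\ell^2$. We embed $L$ in $\Sub(H)$, preserving its bounds $0\neq 1$.

A \emph{stage} consists of two finite lists $(x_i,a_i)_i$ and $(y_j,b_j)_j$ in $H\times L$ with the following properties. The $x_i$ are linearly independent, and so are the $y_j$. All $a_i\ne0$ and all $b_j\ne1$. Finally, $x_i\perp y_j$ whenever $a_i\le b_j$. For a stage, put
\[
E(a)=\spn\{x_i: a_i\le a\},\qquad F(a)=\spn\{y_j: a\le b_j\}.
\]
Then $E(a)\perp F(a)$ and $E(0)=F(1)=\{0\}$. By linear independence,
\[
E(a\wedge b)=E(a)\cap E(b),\qquad F(a\vee b)=F(a)\cap F(b).
\]
If $a\ne0$, $z\perp F(a)$ and $\varepsilon>0$, we obtain a new stage by appending $(z+\varepsilon e,a)$ to the first list, where $e$ is a unit vector orthogonal to $z$ and to all listed vectors. This move leaves $F$ unchanged. There is a dual move for the second list.

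Consider the following tasks, where $v$ ranges over a countable dense subset of $H$ and $\varepsilon$ over the positive rationals. Each can be completed by extending any given stage.
\begin{enumerate}
\item For $a\not\le b$, make $E(a)\cap F(b)$ nonzero. Take a unit vector $e$ orthogonal to all listed vectors. Append $(e,a)$ to the first list and $(e,b)$ to the second.
\item For $a,b\ne0$, bring $v$ within $2\varepsilon$ of $E(a)+E(b)+F(a\vee b)$. Since $F(a)$ and $F(b)$ are finite-dimensional, $F(a\vee b)^\perp=F(a)^\perp+F(b)^\perp$. So $v=w+z+z'$ with $w\in F(a\vee b)$, $z\perp F(a)$ and $z'\perp F(b)$. Apply the move to $(z,a)$ and then to $(z',b)$.
\item For $a,b\ne1$, bring $v$ within $2\varepsilon$ of $F(a)+F(b)+E(a\wedge b)$. This is dual to task 2.
\end{enumerate}
There are countably many tasks, and completed tasks stay completed. Carry them out in turn, starting from the empty lists. From now on, let $E(a)$ and $F(a)$ be the closures of the unions over all stages.

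We still have $E(a)\perp F(a)$. Task 2 or task 3, with $b=a$, shows that $E(a)+F(a)$ is dense. Hence $F(a)=E(a)^\perp$, and so the monotone map $E$ preserves both bounds. For $a,b\ne0$, a vector of $E(a\vee b)$ orthogonal to $E(a)$ and $E(b)$ is orthogonal to a dense set by task 2, and is therefore zero. Thus $E(a\vee b)=E(a)\vee E(b)$, which is also trivially true if $a$ or $b$ is $0$. Dually $F(a\wedge b)=F(a)\vee F(b)$, that is, $E(a\wedge b)=E(a)\cap E(b)$. By task 1, $a\not\le b$ implies $E(a)\not\subseteq E(b)$. \qed
\end{proof}

\begin{theorem}[Completeness and representation]\label{thm:main}
Let $\Sigma$ be a set of strict sequents and $K$ a finite set of defeasible sequents.
\begin{enumerate}
\item A sequent $\sigma$ holds in every Hilbert model of $\Sigma\cup K$ iff it is derivable from $\Sigma\cup K$ in $\CCM$.
\item Some Hilbert model on a separable space satisfies exactly the sequents derivable from $\Sigma\cup K$.
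\item For finite $\Sigma$, the condition in 1 is decidable in time polynomial in the size of $\Sigma$, $K$ and $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\mathcal C$ be the class of separable subspace valuations satisfying $\Sigma$. By Lemma~\ref{lem:strict}, $\Sigma_{\mathcal C}$ consists of the strict sequents derivable from $\Sigma$. Now apply Theorems~\ref{thm:sound} and~\ref{thm:relative}.

2. List the underivable sequents as $\sigma_0,\sigma_1,\dots$; if there are none, take the zero space. By the proof of 1, each $\sigma_k$ fails in a separable model $(H_k,V_k,h_k)$ of $\Sigma\cup K$. After rescaling, $\|h_k\|\le1$. Form the direct sum of these valuations, with $h=(t^{k/2}h_k)_k$ for some $t\in(0,1)$. Every derivable sequent holds in the sum. A sequent of type $\vdash$, $\ncA$ or $\ncX$ that fails in a summand also fails in the sum.

For an underivable sequent $\phi\ncAX\psi$ we have $\langle h_\phi,h^\psi\rangle=\sum_kc_kt^k$, where $|c_k|\le1$ and some $c_k\ne0$. Such a power series has at most countably many zeros in $(0,1)$. There are countably many sequents, so some $t$ refutes all of the underivable ones.

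3. A strict $\sigma$ is decided as in Section~\ref{ssec:lattice}. Otherwise rewrite $K$ and $\sigma$ as $\ncAX$-sequents by Lemma~\ref{lem:reduction}, and run the block procedure on their sides together with $\bot$ and $\top$. This takes $O(|\Phi|^3)$ tests of $\le_\Sigma$ on formulas of polynomial size. A faithful valuation exists by Lemma~\ref{lem:strict}. So, by Proposition~\ref{prop:model}, the answer can be read off the final relation $\to$. \qed
\end{proof}

For finite concept lattices we obtain a representation theorem of the usual KLM form.

\begin{corollary}
Let $T$ be a set of sequents, let $\Sigma$ be its strict part, and suppose that $L_\Sigma$ is finite. Then $T$ is closed under $\CCM$ iff it is the set of sequents satisfied by some Hilbert model.
\end{corollary}
\begin{proof}
By (LLE), (RW), their duals and the two (Eq) rules, either side of a defeasible sequent can be replaced by a strictly equivalent formula. So a closed $T$ is generated by $\Sigma$ and finitely many defeasible sequents, and Theorem~\ref{thm:main} applies. The converse is soundness. \qed
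\end{proof}

\subsection{Reasoning on Typical Objects Alone}

The existence of typical features has a consequence that can be stated in terms of typical objects only:
\[
\frac{\phi\nc\psi\quad\psi\nc\phi}{\phi\vee\psi\nc\phi}\ \text{(Cautious Or)}.
\]
Indeed, two concepts with the same typical object have the same typical feature, and that feature also describes their join. This rule is not derivable in $\CCL$ (see Section~\ref{sec:example}). In this subsection $\nc$ stands for $\ncA$.

\begin{theorem}\label{thm:objects}
Let $\Sigma$ be a set of strict sequents and $K$ a finite set of $\nc$-sequents. Then $\phi\nc\psi$ holds in every Hilbert model of $\Sigma\cup K$ iff it is derivable from $\Sigma\cup K$ in $\CCL$ with (Cautious Or).
\end{theorem}
\begin{proof}
The rule (Loop) follows from (Mixed Loop) and Lemma~\ref{lem:reduction}. Under the premises of (Cautious Or) we have $h_\phi=h_\psi$. So $h-h_\phi$ is orthogonal to $V(\phi\vee\psi)$, and $h_{\phi\vee\psi}=h_\phi$. This proves soundness.

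For completeness, write $\alpha\sim\beta$ if $\alpha\nc\beta$ and $\beta\nc\alpha$ are both derivable in the stated system. By (Equivalence), $\sim$ is an equivalence relation. By (And) and (Cautious Or), its classes are closed under $\wedge$ and $\vee$. Replace each $\alpha\nc\beta$ in $K$ by $\alpha\ncAX\alpha\wedge\beta$, noting that $\alpha\sim\alpha\wedge\beta$. Run the block procedure with $\phi$ and $\phi\wedge\psi$ included in $\Phi$.

We claim that every block stays inside a $\sim$-class. Suppose that this holds for the current partition. Then $\bigwedge B$ and $\bigvee B$ lie in the class of the block $B$. If $B\to C$, then $\bigvee B\nc\bigvee C$ is derivable: in case (i) by (RW) from $\bigvee B\nc\bigwedge B$, and in case (ii) because $B$ and $C$ lie in one class. On a cycle of blocks, (Loop) reverses each of these sequents. So the merged blocks lie in one class, which proves the claim.

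Let $\phi\nc\psi$ hold in all Hilbert models of $\Sigma\cup K$. Then so does $\phi\ncAX\phi\wedge\psi$, and $[\phi]\to[\phi\wedge\psi]$ by Lemma~\ref{lem:strict} and Proposition~\ref{prop:model}. The reverse arrow holds by (i), so the two blocks coincide. Hence $\phi\sim\phi\wedge\psi$, and (RW) gives $\phi\nc\psi$. \qed
\end{proof}

The new rule disappears if distance is replaced by a convex cost that may have corners. A \emph{convex model} $(H,V,c)$ is a real subspace valuation with a continuous function $c:H\to\mathbb R$ such that $c-\varepsilon\|\cdot\|^2$ is convex for some $\varepsilon>0$. Such a function has a unique minimizer on each closed subspace. The model satisfies $\phi\nc\psi$ if the minimizer on $V(\phi)$ lies in $V(\psi)$.

\begin{theorem}\label{thm:convex}
Let $\Sigma$ be a set of strict sequents and $K$ a finite set of $\nc$-sequents. A $\nc$-sequent holds in every convex model of $\Sigma\cup K$ iff it is derivable from $\Sigma\cup K$ in $\CCL$.
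\end{theorem}
\begin{proof}
Soundness of $\CC$ is proved as in Theorem~\ref{thm:sound}. Along a cycle of $\nc$-sequents the minimum values cannot increase, so they are equal. The minimizers then coincide by uniqueness, which gives (Loop).

For completeness, let $K=\{\alpha_i\nc\beta_i:1\le i\le n\}$, and let $\alpha_0\nc\beta_0$ be underivable in $\CCL$. Put $\Psi=\{\alpha_i,\beta_i:0\le i\le n\}$. Let $\lambda_i$ be the conjunction, in a fixed order, of those $\chi\in\Psi$ for which $\alpha_i\nc\chi$ is derivable in $\CCL$. Then $\alpha_i\nc\lambda_i$ is derivable, so $\lambda_0\not\le_\Sigma\beta_0$.

Write $i\to j$ if $\lambda_i\le_\Sigma\alpha_j$; in this case $\alpha_i\nc\alpha_j$ is derivable. Let $r_i\in\{1,\dots,n+1\}$ be the number of indices reachable from $i$. If $\lambda_i=\lambda_j$, then $i\to j\to i$, and so $r_i=r_j$. Conversely, mutually reachable indices have the same $\lambda$, by (Loop) and (Equivalence). Hence $i\to j$ and $\lambda_i\ne\lambda_j$ imply $r_j\le r_i-1$.

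Take a real $(H,V)$ from Lemma~\ref{lem:strict}. Choose $x_i\in V(\lambda_i)$, depending only on $\lambda_i$, outside every $V(\chi)$ with $\chi\in\Psi$ and $\lambda_i\not\le_\Sigma\chi$. Let $m$ be the number of distinct $\lambda_i$, and index the coordinates of $H^m$ by them. Let $\xi_i$ have $x_i$ in coordinate $\lambda_i$ and $0$ elsewhere. As in Theorem~\ref{thm:realization}, there are bounded functionals $f_j$ that vanish on $V(\alpha_j)^m$ and have $f_j(\xi_i)=-n-2$ whenever $i\not\to j$. Note that $f_j(\xi_i)=0$ if $i\to j$. Choose $\varepsilon>0$ with $\varepsilon\|\xi_i-\xi_j\|^2\le1$ for all $i,j$. In the manner of Afriat's construction \cite{Afriat}, put
\[
c(v)=\max_j\bigl(r_j+f_j(v)+\varepsilon\|v-\xi_j\|^2\bigr).
\]
Then $c-\varepsilon\|\cdot\|^2$ is a maximum of continuous affine functions, so $(H^m,V^m,c)$ is a convex model of $\Sigma$.

At $v=\xi_i$, the terms with $\lambda_j=\lambda_i$ equal $r_i$, and the others are at most $r_i$. On $V(\alpha_i)^m$ we have $c(v)\ge r_i+\varepsilon\|v-\xi_i\|^2$. So $\xi_i$ is the minimizer on $V(\alpha_i)^m$. It lies in $V(\beta_i)^m$ for $i\ge1$, but not for $i=0$. \qed
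\end{proof}

\subsection{Characterization of Born Probabilities}

Theorem~\ref{thm:realization} also controls the numbers $\|h_\phi\|^2$. For a unit vector $h$, these measure how well each concept fits $h$, and in quantum theory they are the probabilities of events. Call a function $w$ on a bounded lattice $L$ a \emph{Born probability} if $w(a)=\|P_{V(a)}h\|^2$ for some Hilbert space $H$, bounded lattice homomorphism $V:L\to\Sub(H)$ and unit vector $h$.

\begin{theorem}\label{thm:born}
Let $L$ be a finite lattice. A function $w:L\to[0,1]$ is a Born probability iff it is monotone, $w(0)=0$, $w(1)=1$, and for all $a,b\in L$,
\begin{equation}\label{eq:ties}
w(a)=w(b)=w(a\wedge b)\quad\Longleftrightarrow\quad w(a)=w(b)=w(a\vee b).
\end{equation}
In that case $V$ can be chosen injective. If $L$ has a bound-preserving embedding in the subspace lattice of a finite-dimensional space, then $H$ can also be chosen finite-dimensional.
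\end{theorem}
\begin{proof}
For necessity only \eqref{eq:ties} needs an argument. By Lemma~\ref{lem:pyth}, either side of \eqref{eq:ties} implies that $h$ has the same projection $x$ on $V(a)$ and on $V(b)$. Then $x\in V(a\wedge b)$ and $h-x\perp V(a\vee b)$, so both sides hold.

For sufficiency, write $a\equiv b$ if $w(a\wedge b)=w(a\vee b)$. This forces $w(a)=w(b)$, and for comparable elements it is equivalent to $w(a)=w(b)$. To see that $\equiv$ is transitive, let $a\equiv b\equiv c$, with common value $p$. The elements $a\wedge b$ and $b\wedge c$ have value $p$. So does their join, which lies below $b$. By \eqref{eq:ties}, $w(a\wedge b\wedge c)=p$. Dually $w(a\vee b\vee c)=p$, and hence $a\equiv c$.

Each $\equiv$-class is closed under $\wedge$ and $\vee$, so it has a least and a greatest element. Number the classes $0,\dots,m$ so that class $0$ contains the bottom of $L$ and class $m$ the top. Let $d_i$ and $u_i$ be the least and greatest elements of class $i$, and let $p_i$ be its value. Put $i\to j$ iff $d_i\le u_j$. This relation is reflexive, and $0\to i\to m$ for all $i$. If $i\to j$, then $p_i\le p_j$. Equality would give $d_i\equiv u_j$, and so $i=j$.

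Embed $L$ in some $\Sub(H)$, either by the proof of Lemma~\ref{lem:strict} or by the given finite-dimensional embedding. Apply Theorem~\ref{thm:realization} to the images of the $d_i$ and $u_i$. By (a) and (b), the resulting embedding in $\Sub(H^m)$ and the unit vector $h$ realize $w$. \qed
\end{proof}

\subsection{Quantum Consequence Operations}

We turn to Lehmann's question \cite[Sections 1.1 and 5]{Lehmann}. Let $\Lambda$ be a nonempty set. An operation $\mathsf C$ on the subsets of $\Lambda$ is an \emph{L-logic} if it satisfies the following two conditions.
\begin{itemize}
\item \emph{Inclusion:} $\Gamma\subseteq\mathsf C(\Gamma)$.
\item \emph{Loop:} if $\Gamma_{i+1}\subseteq\mathsf C(\Gamma_i)$ around a finite cycle, then all the $\mathsf C(\Gamma_i)$ are equal.
\end{itemize}
It is \emph{quantum} if there are a Hilbert space, a vector $h$ and distinct closed subspaces $V_a$, for $a\in\Lambda$, such that
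\[
\mathsf C(\Gamma)=\{b\in\Lambda: P_{V_\Gamma}h\in V_b\},\qquad\text{where } V_\Gamma=\bigcap_{a\in\Gamma}V_a .
\]
Lehmann proved that every quantum operation is an L-logic, and asked whether the converse holds. The positive part below uses his order on theories. A linear extension of the analogous order appears in the representation of acyclic violator spaces in \cite{GMRS}.

\begin{theorem}\label{thm:lehmann}
Every L-logic on a finite set is quantum, in a space of finite dimension. On a countably infinite set there is an L-logic that differs from every quantum operation on some premise set with at most two elements.
\end{theorem}
\begin{proof}
Let $\Lambda$ be finite. For values $S,T$ of $\mathsf C$, write $S\to T$ if $T=\mathsf C(\Gamma)$ for some $\Gamma\subseteq S$. By Loop, this relation has no cycle through distinct values. List the values as $T_1,\dots,T_m$ so that $T_i\to T_j$ implies $i\le j$. Take a space with an orthonormal basis consisting of $e_1,\dots,e_m$ and vectors $d_a$ for $a\in\Lambda$. Put
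\[
g_i=e_1+\dots+e_i,\qquad h=g_m,\qquad V_a=\spn(\{g_i:a\in T_i\}\cup\{d_a\}).
\]
The $V_a$ are distinct, and $g_j\in V_b$ iff $b\in T_j$.

Let $\mathsf C(\Gamma)=T_j$. It suffices to show that $P_{V_\Gamma}h=g_j$. If $\Gamma=\emptyset$, then $j=m$ and this is clear. Otherwise $V_\Gamma$ is spanned by the $g_i$ with $\Gamma\subseteq T_i$, together with $d_a$ if $\Gamma=\{a\}$. These indices $i$ include $j$ and are at most $j$. So $g_j\in V_\Gamma$ and $h-g_j\perp V_\Gamma$, as required.

For the second part, let $\Lambda=\{p,q,r_0,r_1,\dots\}$. Put $S_{-1}=\{p,q\}$ and $T_{-1}=\{p,q,r_0\}$. For $n\ge0$, put $S_n=\{r_n\}$ and
\[
T_n=\begin{cases}\{r_k:k\ge n\}\cup\{p\}&\text{if $n$ is even,}\\
\{r_k:k\ge n\}\cup\{q\}&\text{if $n$ is odd.}\end{cases}
\]
Then $S_k\subseteq T_n$ implies $n\le k$. So the intervals $J_n=\{\Gamma:S_n\subseteq\Gamma\subseteq T_n\}$, for $n\ge-1$, are pairwise disjoint. Define $\mathsf C(\Gamma)=T_n$ for $\Gamma\in J_n$, and $\mathsf C(\Gamma)=\Gamma$ if $\Gamma$ lies in no interval.

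Inclusion is clear. Consider a cycle with $\Gamma_{i+1}\subseteq\mathsf C(\Gamma_i)$. If no member lies in an interval, then all members are equal. Otherwise let $\Gamma_i\in J_n$, and let $\Gamma_j\in J_k$ be the next member of the cycle that lies in an interval, possibly $\Gamma_i$ itself. Then
\[
S_k\subseteq\Gamma_j\subseteq\dots\subseteq\Gamma_{i+1}\subseteq T_n,
\]
so $n\le k$. Going round the cycle, we find that all these indices are equal. The displayed chain then places every member in the same $J_n$. This proves Loop.

Suppose that a quantum operation agrees with $\mathsf C$ on all $S_n$. For $n\ge0$, put $x_n=P_{V_{r_n}}h$. If $n<k$, then $x_n\in V_{r_k}$, so $\|x_k-x_n\|^2=\|x_k\|^2-\|x_n\|^2$ by Lemma~\ref{lem:pyth}. The norms are nondecreasing and bounded by $\|h\|$, and hence the $x_n$ converge to a vector $x$. The even terms lie in $V_p$ and the odd terms in $V_q$, so $x\in V_p\cap V_q$. Let $z$ be the projection of $h$ on $V_p\cap V_q$. Then
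\[
\|x\|^2=\lim_n\langle x_n,h\rangle=\langle x,h\rangle=\langle x,z\rangle,
\]
so $\|x\|\le\|z\|$. Since $r_0\in T_{-1}$, we also have $z\in V_{r_0}$, and so $\|z\|\le\|x_0\|$. Thus all $x_n$ have the same norm, and $x_1=x_0\in V_{r_0}$. This contradicts $r_0\notin T_1$. \qed
\end{proof}

\begin{corollary}\label{cor:compact}
Entailment over Hilbert models is not compact. Hence no sound calculus with finite derivations is complete for infinite sets of defeasible premises.
\end{corollary}
\begin{proof}
Let $K$ consist of $p\wedge q\ncA r_0$ and, for all $n\ge0$ and $k>n$, the sequents $r_n\ncA r_k$, $r_{2n}\ncA p$ and $r_{2n+1}\ncA q$. The last argument shows that every Hilbert model of $K$ satisfies $r_1\ncA r_0$. A finite subset of $K$ uses only variables from a finite $\Lambda_0\subseteq\Lambda$ containing $r_0$ and $r_1$. The operation $\Gamma\mapsto\mathsf C(\Gamma)\cap\Lambda_0$ is an L-logic on $\Lambda_0$, so it is quantum. This gives a model of that subset in which $r_1\ncA r_0$ fails. \qed
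\end{proof}

\section{Example}\label{sec:example}

We revisit the animals of \cite{DMSW}. Let $H=\mathbb R^3$ and $h=(1,1,1)$, and interpret three concepts as in Table~\ref{tab:example}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Concept}&\textbf{Subspace}&\textbf{Typical object}&\textbf{Typical feature}\\
\hline
$\mathsf m$, mammals&$x_3=0$&$(1,1,0)$&$(0,0,1)$\\
$\mathsf v$, viviparous&$x_1-x_2+x_3=0$&$\frac23(1,2,1)$&$\frac13(1,-1,1)$\\
$\mathsf e$, echidnas&$x_2=x_3=0$&$(1,0,0)$&$(0,1,1)$\\
\hline
\end{tabular}
\smallskip
\caption{A conceptual Hilbert model}\label{tab:example}
\end{table}

The model satisfies $\mathsf e\vdash\mathsf m$ and $\mathsf m\ncA\mathsf v$, but not $\mathsf e\ncA\mathsf v$. So $\ncA$ is non-monotonic. The sequent $\mathsf m\ncX\mathsf v$ fails, because the typical feature of viviparous animals is not shared by all mammals. The weaker sequent $\mathsf m\ncAX\mathsf v$ holds. The unrestricted rule (Or) of \cite{KLM} fails as well: we have $\mathsf m\ncA\mathsf v$ and $\mathsf v\ncA\mathsf v$, but the typical object of $\mathsf m\vee\mathsf v$ is $h$, which is not viviparous.

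Next, consider the finite context of \cite[Section 4]{DMSW}. Its mammals are the platypus and the tiger, and its viviparous animals are the tiger and the scorpion. The join of these two concepts also contains the sparrow. Order the animals from most to least typical as sparrow, tiger, scorpion, platypus. This is a conceptual preferential ordered model, so it validates $\CCL$. The tiger is the typical object of both concepts, while the typical object of their join is the sparrow, which is not a mammal. Hence (Cautious Or) fails, and it is not derivable in $\CCL$. By Theorem~\ref{thm:objects}, no Hilbert model reproduces these typicality judgements, although some convex model does by Theorem~\ref{thm:convex}.

\section{Conclusion and Future Works}\label{sec:conclusion}

When objects and features are ranked by their distance from one vector, the system $\CCM$ captures every inference from finitely many defeasible premises in the lattice language. The same construction determines the Born probabilities on finite lattices. Lehmann's axioms suffice on finite languages, while on infinite languages convergence imposes further constraints.

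We have not characterized the quantum operations on infinite languages. Corollary~\ref{cor:compact} shows that an axiomatization would need infinitary rules, and we do not know whether a natural set of such rules exists. Our construction also multiplies the dimension by a factor smaller than the number of formulas involved. It would be useful to know how far this factor can be reduced, and how hard it is to decide whether a change of inner product alone, without copies, can realize a given knowledge base.

\end{document}
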